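\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\bar{\mathcal{X}}}
\newcommand{\bU}{\bar{\mathcal{U}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Geometric-Mean Law for Adaptive Control with State, Input Amplitude and Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a factor depending only on the dimensions, how much disturbance tolerance is lost in the worst case when hard limits on the state, input amplitude and input rate must be met without knowing the plant. The plant is a continuous-time linear system that starts at rest and whose state is measured exactly. Both of its matrices are unknown, and it may be unstable. Let $\bar d$ bound the disturbance, let $\bar w$ bound the effect of the parametric uncertainty on the state derivative over the safe set, and let $d_0\le\bar w$ be a disturbance level that the plant could withstand if it were known. We construct a controller that meets all three limits at all times whenever $d_0\ge C\sqrt{\bar d\bar w}$, where $C$ depends only on the numbers of states and inputs. No matching condition, controllability or initial stabilizing gain is needed. A reference that the undisturbed plant can follow with relative slack $\mu$ is tracked under the same condition with $\mu d_0$ in place of $d_0$, with an ultimate error bound independent of $\bar w$. Conversely, there are pairs of fourth-order plants with matched uncertainty, and pairs of sixth-order Hurwitz plants, for which $d_0=\sqrt{\bar d\bar w}/540$ and no controller is safe for both. The constant $C$ is large, and the controller solves logarithmically many nonconvex model selection problems.
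\end{abstract}

\section{Introduction}

An adaptive controller with a limited actuator has to learn the plant before the state becomes unrecoverable. Disturbances hide the information that it needs, and a rate limit delays both its experiments and its corrections. The basic feasibility question is therefore a comparison. If the constraints could be met with a known model, how much spare capacity guarantees that they can be met with an unknown one?

Model reference adaptive control (MRAC) has been combined with amplitude limits in \cite{KA}, and barrier Lyapunov functions \cite{BLF} are a common way of enforcing state limits. Ghosh and Bhasin \cite{GB} treat state, amplitude and rate limits together, under unmatched disturbances, and give sufficient feasibility conditions. Their plant is Hurwitz, has a known input matrix and satisfies the matching conditions. Its uncertainty must also be smaller than the stability margin of the reference model, however weak the disturbance is. They name unstable plants as the next problem.

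Adaptive predictive control accommodates unstable plants \cite{LCA} and rate limits \cite{Dey}, but these schemes start from one gain that stabilizes the whole uncertainty set. Work on large uncertainty has concentrated on other objectives. Rantzer \cite{Ran} bounds the $\ell_2$ gain for a finite set of plants. Consistent model chasing \cite{HLDY} gives worst-case transient bounds, and Ho \cite{Ho} finds the exact minimax peak for a scalar discrete-time plant with unconstrained input. Chen and Hazan \cite{CH} control unknown multivariable plants in discrete time under adversarial disturbances. They require controllability, and their probing inputs grow like a power of the controllability constant whose exponent is proportional to the number of inputs. We know of no earlier result that gives the order of the required spare capacity for multivariable plants.

Three quantities enter the answer: the disturbance bound $\bar d$, the size $\bar w$ of the uncertainty, and the disturbance tolerance $d^\star$ of the plant when it is known. Treating the uncertainty as a further disturbance requires $d^\star$ to exceed the \emph{sum} $\bar d+\bar w$. We show that adaptation replaces the sum by the \emph{geometric mean}. For a plant that starts at rest and whose state is measured exactly, the contributions are as follows.
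\begin{itemize}
\item[(i)] One controller meets the three constraints for every plant in the uncertainty set with $\min\{d^\star,\bar w\}\ge C\sqrt{\bar d\bar w}$. The constant $C$ depends only on the dimensions, and not on the norms, poles or controllability of the plants.
\item[(ii)] With $C$ divided by the relative slack of the reference, the same controller tracks references that the undisturbed plant can follow. Its ultimate error bound does not involve $\bar w$.
\item[(iii)] From order four on, the geometric mean cannot be improved as a condition for all uncertainty sets, apart from the constant. This holds for two single-input plants with a known input matrix and matched uncertainty. From order six on it holds for two Hurwitz plants.
\end{itemize}

The design has two layers. The first applies the linear-quadratic regulator of a model consistent with the data. The second probes the widest frequency band on which the data are still insufficient. The proof shows that these bands have total length $O(1/t)$ at time $t$, and that this is enough for the regulators of all consistent models to act almost alike up to time $t$. Switching errors therefore do not accumulate. Unlike the usual Riccati perturbation bounds \cite{MTR}, the comparison does not require the models to be close in norm.

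Several tools are borrowed. These are consistent model selection \cite{HLDY}, the convex geometry of past states \cite{HD}, maximum-volume bases \cite{AK}, counting updates by determinant growth \cite{AS}, and normalized coprime factors \cite{ZDG}. Alternating identification and control band by band goes back to \cite{LAKM}. The disturbance in our lower bound is a zero-dynamics attack \cite{TSSJ}, aimed here at the identifier.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, $\I$ is an identity matrix, $e_l$ is a unit coordinate vector, and $|\Omega|$ is the Lebesgue measure of $\Omega\subset\mathbb{R}$. If the strictly proper part of a transfer matrix $G$ has impulse response $g$, we write
\[
|G|_t=\int_0^t\|g(t')\|\,dt',\qquad \|G\|_\sigma=\sup_{\re s\ge\sigma}\|G(s)\|.
\]
The response of $G$ from rest to a signal $v$ is denoted by $Gv$.

\section{Problem Formulation}

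Consider the plant
\begin{equation}
\dot x=Ax+Bu+d,\qquad x(0)=0,\quad u(0)=0, \label{plant}
\end{equation}
with measured state $x\in\mathbb{R}^n$ and absolutely continuous input $u\in\mathbb{R}^m$. Put $q=n+m\ge2$. The parameter $\theta^*=[A\ B]$ is an unknown element of a known set $\cP$. The disturbance is measurable and satisfies $\|d(t)\|\le\bar d$ for a known $\bar d>0$. The objective is to track a reference $x_r$ subject to three positive, user-defined bounds.

\noindent\textbf{State constraint:} $\|x(t)\|\le\bX$ for all $t\ge0$.

\noindent\textbf{Input amplitude constraint:} $\|u(t)\|\le\bU_1$ for all $t\ge0$.

\noindent\textbf{Input rate constraint:} $\|\dot u(t)\|\le\bU_2$ for almost all $t\ge0$.

The \emph{tolerance} $d^\star(\theta)$ of a plant $\theta$ is the supremum of all $b\ge0$ such that, for each disturbance bounded by $b$, some input meets the three constraints. That input may depend on $\theta$ and on the entire disturbance. Hence $d^\star(\theta^*)\ge\bar d$ is necessary for any controller.

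\section{Proposed Methodology}

\begin{assumption}\label{A1}
A constant $\bar w>0$ is known such that
\[
\|(A_1-A_2)x+(B_1-B_2)u\|\le\bar w
\]
whenever $[A_1\ B_1],[A_2\ B_2]\in\cP$, $\|x\|\le\bX$ and $\|u\|\le\bU_1$.
\end{assumption}

\begin{assumption}\label{A2}
There is a known $\mu\in(0,1]$ with the following property. For each $\theta\in\cP$ the designer can generate an input $u_\theta$ under which the undisturbed plant $\theta$, started at rest, has state $x_r$ and meets the three constraints with all bounds multiplied by $1-\mu$.
\end{assumption}

\begin{remark}
Assumption \ref{A1} only says that $\cP$ is bounded. For regulation, Assumption \ref{A2} always holds with $x_r=0$, $u_\theta=0$ and $\mu=1$. For a reference model $\dot x_r=A_rx_r+B_rr$ and the matching conditions $A+BK_x=A_r$, $BK_r=B_r$, one takes $u_\theta=K_xx_r+K_rr$. Plants that violate Assumption \ref{A2} may be deleted from $\cP$, provided the true plant remains.
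\end{remark}

\subsection{Controller and main result}

Measure $x$, $u$ and time in units of $\bX$, $\bU_1$ and $\bX/\bar w$. Then $\|d\|\le\epsilon:=\bar d/\bar w$, and $\|\theta_1-\theta_2\|\le1$ on $\cP$. Write $\dot u=\beta\nu$ with $\beta=\bX\bU_2/(\bar w\bU_1)$, and put $\chi=(x,u)$ and $z=(\chi,\nu)$. The constraints say that $x$, $u$ and $\nu$ have norm at most one, and
\begin{gather*}
\dot\chi=\cA\chi+\cB\nu+\cE d,\\
\cA=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad
\cB=\begin{bmatrix}0\\\beta\I\end{bmatrix},\quad
\cE=\begin{bmatrix}\I\\0\end{bmatrix}.
\end{gather*}
If $(\cA,\cB)$ is stabilizable, let $P$ be the stabilizing solution of $\cA^TP+P\cA-P\cB\cB^TP+\I=0$. Put $K=-\cB^TP$, $F=\cA+\cB K$, and
\begin{gather*}
X=(s\I-F)^{-1}\cB,\qquad Y=(s\I-F)^{-1}\cE,\\
\Psi=\begin{bmatrix}X\\KX+\I\end{bmatrix},\quad
\Phi=\begin{bmatrix}Y\\KY\end{bmatrix},\quad
\Gamma(\theta)=|\Phi|_\infty .
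\end{gather*}
Subscripts indicate the plant when needed. With $v=\nu-K\chi$, every trajectory from rest satisfies
\begin{equation}
\chi=Xv+Yd,\qquad z=\Psi v+\Phi d. \label{rep}
\end{equation}
It is standard that $\Psi(i\omega)^*\Psi(i\omega)=\I$ \cite[Ch.~13]{ZDG}.

Choose a design level $d_0\in(0,\bar w]$ and set
\begin{equation}
\gamma=\frac{40q^3\bar w}{d_0}\ge1,\qquad p=\frac{\mu}{10q},\qquad a=\frac1{\eta p}. \label{par}
\end{equation}
Here $\eta\in(0,1/3]$ depends only on $q$ and is fixed in the proof. Let $\cM_0$ be the set of $\theta\in\cP$ for which $(\cA,\cB)$ is stabilizable and $\Gamma(\theta)\le\gamma$.

\textbf{First layer.} Run the filter $h\dot\xi=\chi-\xi$, $\xi(0)=0$, where
\[
h=\frac{\epsilon}{q\,(2\sup_{\cP}\|\theta\|+\beta+1)} .
\]
The signal $y=\cE^T(\chi-\xi)/h$ equals $\theta^*\xi$ plus the filtered disturbance, so $\|y-\theta^*\xi\|\le\epsilon$. After $k$ updates the controller has stored $k$ samples $(\xi_j,y_j)$, and
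\[
\cM_k=\{\theta\in\cM_0:\ \|y_j-\theta\xi_j\|\le\epsilon,\ 1\le j\le k\}.
\]
Let $S_k$ be a $q\times q$ submatrix of $[\epsilon\I\ \xi_1\cdots\xi_k]$ with the largest absolute determinant, and put $W_k=S_k^{-1}$. Select any $\theta_k\in\cM_k$, let $K_k$ be its gain, and apply
\begin{equation}
\nu=K_k\chi+\pi , \label{law}
\end{equation}
where $\pi$ comes from the second layer. The next update occurs when $\|W_k\chi\|$ reaches $4\sqrt q$, and it stores the current $(\xi,y)$. We write $k(t)$ for the index in force at time $t$.

For $j\le k$, Cramer's rule bounds the entries of $W_kS_j$ by one. Since $S_0=\epsilon\I$, we have for all $\theta,\theta'\in\cM_k$
\begin{equation}
\begin{gathered}
\|W_kS_j\|\le q,\qquad \|W_k\|\le q/\epsilon,\\
\|(\theta-\theta')S_k\|\le2\sqrt q\,\epsilon .
\end{gathered}\label{W}
\end{equation}

\textbf{Second layer.} For $\theta\in\cM_k$, write $W=W_k$ and let $Z$ be the stabilizing solution of
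\[
FZ+ZF^T-ZW^TWZ+\epsilon^2\cE\cE^T=0 .
\]
It exists because $F$ is Hurwitz. With $F_Z=F-ZW^TW$, define
\begin{align*}
M&=\I-W(s\I-F_Z)^{-1}ZW^T,\\
N&=\epsilon MWY=\epsilon W(s\I-F_Z)^{-1}\cE,\\
H_{k,\theta}&=MWX=W(s\I-F_Z)^{-1}\cB .
\end{align*}
Then $M^{-1}N$ is the normalized left coprime factorization of $\epsilon WY$ \cite[Ch.~13]{ZDG}. Thus $MM^*+NN^*=\I$ on the imaginary axis, and $M^{-1}=\I+W(s\I-F)^{-1}ZW^T$ is stable. On that axis $M^*M=(\I+\epsilon^2WYY^*W^T)^{-1}$. Therefore
\begin{equation}
\|M^{-1}\|_0\le1+q\gamma, \label{Minv}
\end{equation}
and, at $s=i\omega$ and for $v\in\mathbb{C}^m$,
\begin{equation}
\|H_{k,\theta}v\|^2=\min_{d\in\mathbb{C}^n}\Big(\|W(Xv+Yd)\|^2+\frac{\|d\|^2}{\epsilon^2}\Big). \label{var}
\end{equation}
The minimizer is linear in $v$. So $H_{k,\theta}$ is small at frequencies where a small disturbance can hold the forced response inside the region covered by the data. Put
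\[
f_k(\omega)=\min_{j\le k}\|H_{j,\theta_j}(i\omega)\| .
\]
Let $\Omega_k$ be the union of those components of the bounded open set $\{f_k>a\}$ on which $f_k$ somewhere exceeds $6q^2a$.

Probing proceeds in \emph{rounds}, starting at $t=0$. A round selects a longest component $J$ of the current $\Omega_k$. Let $\omega_0$ be its midpoint and $\tau=1/|J|$. The round consists of $2m$ windows of length $2\tau$, one for each of the signals
\[
p\,e_l\cos\omega_0t',\quad p\,e_l\sin\omega_0t',\qquad 0\le t'<\tau,\ \ 1\le l\le m .
\]
In the first half of a window $\pi=0$, and in the second half $\pi$ is the corresponding signal. Updates do not interrupt a round.

Probing ends at the first time $T$ at which a round is due and $\Omega_k$ is empty. Let $z^j=(\chi^j,\nu^j)$ be the trajectory given by Assumption \ref{A2} for $\theta_j$, and put $\pi^j=\nu^j-K_j\chi^j$. For $t\ge T$,
\begin{equation}
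\pi=\sum_j\vartheta_j\pi^j,\qquad \dot\vartheta_j=\varrho\,(\mathbf 1_{\{j=k(t)\}}-\vartheta_j), \label{ff}
\end{equation}
where $\vartheta_j=0$ on $[0,T]$ and $\varrho=\epsilon\min\{1,\beta\}/2$.

\begin{theorem}\label{T1}
There is a constant $C_q$, depending only on $q=n+m$, with the following property. Let Assumptions \ref{A1}--\ref{A2} hold for the plant (\ref{plant}), and let $d_0\in(0,\bar w]$ satisfy

\noindent\textbf{C1}: $d^\star(\theta^*)\ge d_0$,

\noindent\textbf{C2}: $\mu\,d_0\ge C_q\sqrt{\bar d\,\bar w}$.

\noindent Then, for every disturbance bounded by $\bar d$, the controller above is defined for all $t\ge0$ and ensures the following.
\begin{enumerate}
\item[(i)] The state, amplitude and rate constraints hold.
\item[(ii)] There are at most $q\log_2(2\bar w/\bar d)$ updates, and probing ends in finite time.
\item[(iii)] In the original units,
\[
\limsup_{t\to\infty}\|x(t)-x_r(t)\|\le360\,q^4\,\bX\,\bar d/d_0 .
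\]
\end{enumerate}
\end{theorem}

\subsection{Supporting lemmas}

From now on $C$ denotes constants that depend only on $q$ and may change from line to line. In particular, they do not depend on $\eta$. The first lemma collects classical estimates. Part (a) is the Hankel bound of \cite{GCP}, and the others are inequalities of Bernstein--Walsh, Tur\'an and Remez type.

\begin{lemma}\label{L1}
Let $G$ be strictly proper, with a possibly complex realization of order $\ell\le q+1$ whose eigenvalues $s_1,\dots,s_\ell$ satisfy $\re s_j\le0$. Call it stable if all $\re s_j<0$. Let $\sigma,t>0$.
\begin{enumerate}
\item[(a)] If $G$ is stable, then for every stable proper $G'$,
\[
|G|_\infty\le2\ell\sup_\omega\|G(i\omega)-G'(i\omega)^*\| .
\]
\item[(b)] For $\re s\le\sigma$,
\begin{equation}
\|G(s)\|\le\|G\|_\sigma\prod_j\frac{|s-2\sigma+\bar s_j|}{|s-s_j|}. \label{BW}
\end{equation}
This also holds with $\sigma=0$ for stable proper $G$. If $\re s\ge0$, the $j$th factor is at most $1+2\sigma/|s-s_j|$. Hence $\|G\|_{\sigma/R}\le(3R)^\ell\|G\|_\sigma$ for $R\ge1$.
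\item[(c)] $|G|_t\le C\|G\|_{1/t}$, $\ \|G\|_{1/t}\le C|G|_t$, and $|G|_{2t}\le C|G|_t$.
\item[(d)] If $G$ is stable and $\|G(i\omega)\|\le b$ outside a set of measure at most $\sigma$, then $\|G\|_\sigma\le Cb$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Hankel operator of $G$ has rank at most $\ell$. Its Schmidt expansion is $g(t+t')=\sum_j\varsigma_jw_j(t)v_j(t')^*$, with continuous $w_j,v_j$ of unit $L_2$ norm. Setting $t'=t$ and integrating gives $|G|_\infty\le2\sum_j\varsigma_j$. Subtracting an anticausal system does not change the Hankel operator, so each $\varsigma_j$ is at most the stated supremum.

(b) The function $G(s)\prod_j(s-s_j)/(s-2\sigma+\bar s_j)$ is bounded and analytic on $\re s\le\sigma$, and has the same norm as $G$ on the boundary line. The maximum principle gives (\ref{BW}). The remaining claims follow from $|s+\bar s_j|\le|s-s_j|$ for $\re s\ge0$.

(c) Applying (a) to $G(\cdot+\sigma)$ gives
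\[
\int_0^\infty e^{-\sigma t'}\|g(t')\|\,dt'\le2\ell\|G\|_\sigma ,
\]
which yields the first inequality. Splitting the Laplace integral at $t$, and using this bound at $\sigma/2$ together with (b), we get
\[
\|G\|_\sigma\le|G|_t+e^{-\sigma t/2}\,2\ell\,6^\ell\|G\|_\sigma .
\]
For $\sigma t=2\log(4\ell6^\ell)$ this gives $\|G\|_\sigma\le2|G|_t$, and (b) yields the second inequality. The third follows from the first two and (b).

(d) Fix $s_0=\sigma+i\omega'$. The interval $[\omega'-\sigma,\omega'+\sigma]$ contains $\ell$ points $\omega_l$, at mutual distances at least $\sigma/(2\ell)$, where $\|G(i\omega_l)\|\le b$. Let $D(s)=\prod_j(s-s_j)$. Since $|s_0-s_j|\ge\sigma$, we have $|D(i\omega_l)|\le3^\ell|D(s_0)|$. The polynomial $DG$ has degree less than $\ell$, so Lagrange interpolation at the $i\omega_l$ gives $\|G(s_0)\|\le Cb$. The maximum principle extends this to $\re s\ge\sigma$.
\end{proof}

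Part (a) gives $|\Psi|_\infty\le2q$, so $\Psi$ has peak-to-peak gain at most $1+2q$. The next lemma shows that one Riccati equation determines the tolerance up to a polynomial factor.

\begin{lemma}\label{L2}
If $d^\star(\theta)>0$, then $(\cA,\cB)$ is stabilizable and
\begin{equation}
1/\Gamma(\theta)\le d^\star(\theta)/\bar w\le40q^3/\Gamma(\theta). \label{tol}
\end{equation}
Moreover, if $(\cA,\cB)$ is stabilizable, every undisturbed trajectory that meets the constraints has $\|\nu-K\chi\|\le4q$.
\end{lemma}

\begin{proof}
Suppose $w^*\cA=s_0w^*$ and $w^*\cB=0$, with $w\ne0$ and $\re s_0\ge0$. Then $w^*\cE\ne0$ and $\frac{d}{dt}w^*\chi=s_0w^*\chi+w^*\cE d$. An arbitrarily small constant or resonant disturbance makes $w^*\chi$ unbounded, so $d^\star=0$. This proves stabilizability. The feedback $v=0$ gives the left inequality in (\ref{tol}).

Along any trajectory, the Riccati equation gives
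\[
\tfrac{d}{dt}P\chi=-F^TP\chi-[\I\ K^T]z+P\cE d .
\]
Let $\psi$ be the impulse response of the strictly proper part of $\Psi$. If $z$ and $d$ are bounded, integration over $[t,\infty)$ yields
\begin{equation}
K\chi(t)=-\int_0^\infty\!\psi(t')^Tz(t+t')\,dt'+\Lambda(d(t+\cdot)), \label{cost}
\end{equation}
where $\Lambda(d)=\int_0^\infty\cB^Te^{F^Tt'}P\cE d(t')\,dt'$. Under the constraints $\|z\|\le\sqrt3$, so the integral in (\ref{cost}) has norm at most $3.5q$. For $d=0$ this proves the last claim.

Let $0<b<d^\star/\bar w$. Every $d$ bounded by $b$ admits a trajectory from rest that meets the constraints, and (\ref{cost}) at $t=0$ gives $\|\Lambda(d)\|\le3.5q$. This applies to the shifts of $d$ as well. Hence $\|v\|\le1+7q$ on that trajectory, and by (\ref{rep}),
\[
\|\Phi d\|\le\sqrt3+(1+2q)(1+7q)\le20q^2 .
\]
Since $d$ is arbitrary, each of the at most $2q$ rows of the impulse response of $\Phi$ has $L_1$ norm at most $20q^2/b$. This gives the right inequality.
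\end{proof}

\begin{lemma}\label{L3}
Let two plants in $\cM_0$ be labeled $1$ and $2$, let $\Delta$ be the first parameter minus the second, and put $E=(K_1-K_2)X_1$.
\begin{enumerate}
\item[(a)] $|(K_1-K_2)Y_1|_\infty\le6q\gamma^2$.
\item[(b)] If $\gamma\|\Delta X_l\|_0\le b\le1/5$ for $l=1,2$, then $|E|_\infty\le16qb$.
\item[(c)] For each $\eta\in(0,1)$ there is $c(\eta,q)>0$ such that, for every $t>0$, $\gamma\|\Delta X_l\|_{1/t}\le c(\eta,q)$ for $l=1,2$ implies $|E|_t\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A trajectory of plant 1 with disturbance $d$ is a trajectory of plant 2 with disturbance $d+\Delta\chi$. Put $E'=(K_2-K_1)X_2$. Then (\ref{rep}) gives
\begin{align}
\Phi_1&=\Psi_2(K_1-K_2)Y_1+\Phi_2(\I+\Delta Y_1),\label{id0}\\
\Psi_1&=\Psi_2(\I+E)+\Phi_2\Delta X_1,\label{id1}\\
\Psi_2&=\Psi_1(\I+E')-\Phi_1\Delta X_2.\label{id2}
\end{align}
Since $\Psi_2$ is isometric on the imaginary axis, (\ref{id0}) gives $\|(K_1-K_2)Y_1\|_0\le2\gamma+\gamma^2\le3\gamma^2$. Lemma \ref{L1}(a) proves (a).

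Now let $b\le1/5$ and $\sigma\ge0$. Suppose that on the line $\re s=\sigma$, for $l=1,2$ and all $v$,
\begin{equation}
\gamma\|\Delta X_l\|\le b,\qquad \|\Psi_lv\|\ge(1-b)\|v\| . \label{line}
\end{equation}
On this line $\|\Psi_l\|\le1$, $\|\Phi_l\|\le\gamma$ and $\|\Psi_l^*\Psi_l-\I\|\le2b$. By (\ref{id1}), $\|\I+E\|\le(1+b)/(1-b)\le3/2$. Multiplying (\ref{id1}) by $\Psi_2^*$ therefore gives $\|\Psi_2^*\Psi_1-\I-E\|\le4b$. In the same way (\ref{id2}) gives $\|\Psi_1^*\Psi_2-\I-E'\|\le4b$. Taking adjoints, we obtain $\|E-E'^*\|\le8b$ on the line. Lemma \ref{L1}(a), applied to $E(\cdot+\sigma)$ and $E'(\cdot+\sigma)$, yields
\begin{equation}
|E(\cdot+\sigma)|_\infty\le16qb . \label{Es}
\end{equation}
The case $\sigma=0$ is (b).

For (c), take $b=\eta/(50q)$ and $R=2q/b$. For the $2q+1$ values $\sigma=R^{-2j}/t$, $0\le j\le2q$, the intervals $(\sigma/R,\sigma R)$ are disjoint. Choose one that contains none of the numbers $-\re s_j$, where $s_j$ ranges over the $2q$ eigenvalues of $F_1$ and $F_2$. For $\re s=\sigma$, the case of (\ref{BW}) with boundary line $\re s=0$ gives
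\[
\|\Psi_l(-\bar s)\|\le\Big(\frac{R+1}{R-1}\Big)^q\le\frac1{1-b}.
\]
By analytic continuation $\Psi_l(-\bar s)^*\Psi_l(s)=\I$, so the second condition in (\ref{line}) holds. The first follows from Lemma \ref{L1}(b) if $c(\eta,q)=b\,(3R^{4q})^{-q}$. Since $\sigma t\le1$, (\ref{Es}) gives $|E|_t\le e^{\sigma t}16qb\le\eta$.
\end{proof}

The small parameter in the rest of the proof is
\begin{equation}
\lambda:=a\gamma^2\epsilon\le\frac{10q}{\eta}\Big(\frac{40q^3}{C_q}\Big)^2\mu , \label{lam}
\end{equation}
where the inequality follows from C2. Once $\eta$ is fixed, $\lambda/\mu$ can be made smaller than any given positive function of $q$ by enlarging $C_q$. Note that $\epsilon\le\gamma\epsilon\le\gamma^2\epsilon=\lambda\eta p\le\lambda$.

\begin{lemma}\label{L4}
Let $\theta\in\cM_k$ and $36q^3\lambda\le1$.
\begin{enumerate}
\item[(a)] Let $j\le k$ and $\theta'\in\cM_j$. If $\|H_{j,\theta'}(i\omega)\|\le b\le6q^2a$, then $\|H_{k,\theta}(i\omega)\|\le6qb$.
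\item[(b)] The set $\Omega_k$ has at most $q$ components, and $\Omega_k\subset\Omega_j$ for $j\le k$.
\item[(c)] For all $\sigma\ge|\Omega_k|$ and $\theta'\in\cM_k$,
\[
\|H_{k,\theta}\|_\sigma\le Ca,\qquad \gamma\|(\theta-\theta')X_\theta\|_\sigma\le C\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work at $s=i\omega$. Given $v'$, let $d'$ be the minimizer in (\ref{var}) for $(j,\theta')$, and let $z=(\chi,\nu)$ be the resulting response of $\theta'$. Then $\|W_j\chi\|\le b\|v'\|$ and $\|d'\|\le\epsilon b\|v'\|$. The same $z$ is the response of $\theta$ to
\[
v=\nu-K_\theta\chi,\qquad d=d'+(\theta'-\theta)\chi .
\]
Both plants lie in $\cM_j$, so (\ref{W}) gives $\|d\|\le2q\epsilon b\|v'\|$ and $\|W_k\chi\|\le qb\|v'\|$. Since $\Psi_\theta$ and $\Psi_{\theta'}$ are isometric, (\ref{rep}) gives
\[
\|v\|\ge\big(1-(1+2q)\gamma\epsilon b\big)\|v'\|\ge\|v'\|/2 .
\]
The linear map $v'\mapsto v$ is therefore onto $\mathbb{C}^m$. By (\ref{var}), $\|H_{k,\theta}v\|\le3qb\|v'\|\le6qb\|v\|$.

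(b) The inclusion follows from $f_k\le f_j$. Let $\varphi(\omega)$ be the Frobenius norm of $H_{k,\theta_k}(i\omega)$. At both endpoints of a component of $\Omega_k$ we have $f_k=a$, so (a) gives $\varphi\le6q\sqrt m\,a<6q^2a$. At some interior point $\varphi\ge f_k>6q^2a$. Each component thus contains two zeros of $\varphi^2-(6q^2a)^2$. This is a nonzero rational function whose numerator has degree at most $2q$.

(c) Outside $\Omega_k$ we have $f_k\le6q^2a$, so $\|H_{k,\theta}(i\omega)\|\le36q^3a$ by (a). The first bound follows from Lemma \ref{L1}(d), or from the maximum principle if $\sigma=0$. The second follows from (\ref{W}), (\ref{Minv}) and $X_\theta=S_kM^{-1}H_{k,\theta}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
By C1 and Lemma \ref{L2}, $\theta^*\in\cM_0$. Hence $\theta^*\in\cM_k$ for every $k$, and a model can always be selected. Quantities without a plant subscript now refer to $\theta^*$. By (\ref{rep}) and (\ref{law}), $v=\pi+\delta$, where
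\begin{equation}
\delta(t)=\big(K_{k(t)}-K\big)\,(Xv+Yd)(t). \label{err}
\end{equation}

Call the updates and the ends of rounds \emph{events}. Between events the closed loop is a linear differential equation with bounded inputs, and we argue by induction over the events. Part 1 bounds the number of updates as long as the constraints hold. Parts 2 and 3 show, during probing and tracking respectively, that the constraints continue to hold up to the next event.

\emph{Part 1: updates.} Suppose that the constraints hold on $[0,t]$. The choice of $h$ gives $\|\xi-\chi\|\le h\sup\|\dot\chi\|\le\epsilon/q$. By (\ref{W}), $\|W_j(\xi-\chi)\|\le1$ for every $j$.

At an update, therefore, $\|W_k\xi\|\ge3\sqrt q$, and some entry of $W_k\xi$ has modulus at least $3$. Replacing the corresponding column of $S_k$ by $\xi$ shows that $|\det S_{k+1}|\ge3|\det S_k|$. Since $\det S_0=\epsilon^q$ and $|\det S_k|\le2^{q/2}$, there are at most $q\log_2(2/\epsilon)$ updates.

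Just after an update, Cramer's rule gives $\|W_{k+1}\chi\|\le\sqrt q+1<4\sqrt q$, so the trigger is reset. Together with (\ref{W}), this yields
\begin{equation}
\|W_{k(t)}\chi(t')\|\le4q^{3/2},\qquad 0\le t'\le t . \label{past}
\end{equation}

\emph{Part 2: probing.} Let $L_r$ be the measure of $\Omega_k$ at the start of round $r$. We show by induction on $r$ that the constraints hold during the round and that
\begin{equation}
L_{r+1}\le\big(1-\tfrac1{2q}\big)L_r . \label{shrink}
\end{equation}

By Lemma \ref{L4}(b), $|J|\ge L_r/q$, so round $r$ lasts at most $4q^2/L_r$. By (\ref{shrink}) for the earlier rounds, it ends no later than $8q^3/L_r$. Every time $t>0$ up to the end of this round thus satisfies
\[
|\Omega_{k(t)}|\le8q^3/t .
\]
Lemma \ref{L4}(c) and Lemma \ref{L1}(b) give $\gamma\|(\theta^*-\theta_{k(t)})X_\theta\|_{1/t}\le C\lambda$ for both $\theta=\theta^*$ and $\theta=\theta_{k(t)}$. For small $\lambda$, Lemma \ref{L3}(a),(c) and (\ref{err}) then give
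\[
\|\delta(t)\|\le\eta\sup_{[0,t]}\|v\|+6q\gamma^2\epsilon\le\eta\sup_{[0,t]}\|v\|+\eta p .
\]
This estimate involves only the model in force at time $t$, so it is unaffected by the number of switches. Since $\|\pi\|\le p$ and $\eta\le1/3$, it follows that
\begin{equation}
\|v\|\le2p,\qquad\|\delta\|\le3\eta p . \label{small}
\end{equation}
By (\ref{rep}), $\|z\|\le2p(1+2q)+\gamma\epsilon\le\mu/2+\lambda<1$. The constraints therefore hold during the round.

To prove (\ref{shrink}), let $k$ be the index at the end of the round and put $H=H_{k,\theta^*}$. Then $Hv=M(W_k\chi)-N(d/\epsilon)$. By Lemma \ref{L1}(a), $M$ and $N$ have peak-to-peak gains at most $1+2q$. Hence (\ref{past}) gives $\|Hv\|\le C$ up to the end of the round. Also $|\Omega_k|\le L_r\le q/\tau$, so Lemma \ref{L4}(c) and Lemma \ref{L1}(b),(c) give $|H|_{2\tau}\le Ca$.

Fix a window, and measure time from its start. On this window,
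\[
Hv=y_0+H\pi+H\delta ,
\]
where $y_0$ is the free response of the filter and the last two responses start from rest. By (\ref{small}), $\|H\delta\|\le C\eta pa=C$. In the first half $\pi=0$, so $\|y_0\|\le C$ there. Now $y_0$ is itself the impulse response of a stable system of order $q$, so Lemma \ref{L1}(c) gives $\int_0^{2\tau}\|y_0\|\le C\tau$. Consequently $\int_\tau^{2\tau}\|H\pi\|\le C\tau$.

Combining the cosine and sine windows for $e_l$ shows that
\[
G_l(s)=\frac{H(s)e_l}{s-i\omega_0}
\]
satisfies $|G_l|_\tau\le C\tau/p$. By Lemma \ref{L1}(c), $\|G_l\|_{1/\tau}\le C\tau/p$. All the $G_l$ have realizations with the same $q+1$ eigenvalues. Delete from $J$ the points within $|J|/(4q+4)$ of their imaginary parts. The remaining set $J'$ has measure at least $|J|/2$, and on it Lemma \ref{L1}(b) gives $\|G_l(i\omega)\|\le C\tau/p$. Since $|\omega-\omega_0|\le1/\tau$ on $J$,
\[
\|H(i\omega)\|\le C_*/p=C_*\eta a,\qquad\omega\in J',
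\]
where $C_*\ge1$ depends only on $q$.

We now fix $\eta=1/(6qC_*)$. Then Lemma \ref{L4}(a) gives $f_k(\omega)\le\|H_{k,\theta_k}(i\omega)\|\le a$ on $J'$. Thus $J'$ is disjoint from $\Omega_k$, which proves (\ref{shrink}).

The set $\Omega_k$ changes only at updates, so each round contains one. By Part 1 there are finitely many rounds, and $T<\infty$.

\emph{Part 3: tracking.} For $j\ge k(T)$ the set $\Omega_j$ is empty. Put $\Delta_j=\theta_j-\theta^*$. Lemma \ref{L4}(c) with $\sigma=0$, Lemma \ref{L1}(a) and Lemma \ref{L3}(b) give
\begin{equation}
\gamma|\Delta_jX_j|_\infty+|(K_j-K)X|_\infty+|(K_j-K)X_j|_\infty\le C\lambda . \label{inf}
\end{equation}
By Lemma \ref{L2}, $\|\pi^j\|\le4q$. Since $\chi^j=X_j\pi^j$, it follows that
\begin{equation}
\gamma\|\Delta_j\chi^j\|\le C\lambda,\qquad\|(K_j-K)\chi^j\|\le C\lambda . \label{ideal}
\end{equation}

The weights in (\ref{ff}) are nonnegative, vanish for $j<k(T)$, and satisfy $\sum_j\vartheta_j\le1$ and $\sum_j|\dot\vartheta_j|\le2\varrho$. In particular $\|\pi\|\le4q$. For $t\ge T$, (\ref{err}), (\ref{inf}) and Lemma \ref{L3}(a) give $\|\delta(t)\|\le C\lambda(1+\sup_{[0,t]}\|v\|)$. For small $\lambda$ we conclude that $\|v\|\le5q$, and that $\|\delta(t)\|\le C\lambda$ for $t\ge T$.

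Let $\tilde z=(\tilde\chi,\tilde\nu)=z-\sum_j\vartheta_jz^j$ and $\tilde v=\tilde\nu-K\tilde\chi$. Before $T$ we have $\tilde v=v$. After $T$ we have $\tilde v=\delta-\sum_j\vartheta_j(K_j-K)\chi^j$. By (\ref{small}) and (\ref{ideal}), $\|\tilde v\|\le2p$ throughout if $\lambda/\mu$ is small. Moreover $\tilde\chi(0)=0$ and
\begin{align*}
\dot{\tilde\chi}={}&F\tilde\chi+\cB\Big(\tilde v-\beta^{-1}\sum_j\dot\vartheta_ju_{\theta_j}\Big)\\
&+\cE\Big(d-\sum_j\vartheta_j\Delta_j\chi^j-\sum_j\dot\vartheta_jx_r\Big).
\end{align*}
By the choice of $\varrho$, each of the two terms containing $\dot\vartheta_j$ has norm at most $\epsilon$. Hence
\[
\|\tilde z\|\le2p(1+2q)+2q\epsilon+2\gamma\epsilon+C\lambda\le\frac\mu2+C\lambda<\mu .
\]
Each of the three blocks of $\sum_j\vartheta_jz^j$ has norm at most $1-\mu$, so the constraints hold.

Only finitely many smallness conditions on $\lambda/\mu$ were used, each depending only on $q$. By (\ref{lam}) they hold for a suitable $C_q$. There are finitely many events, so the solution exists for all time. This proves (i) and (ii).

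Finally, let $k$ be the last index. Then $\pi-\pi^k\to0$, and eventually
\[
\tfrac{d}{dt}(\chi-\chi^k)=F_k(\chi-\chi^k)+\cB(\pi-\pi^k)+\cE(d-\Delta_k\chi).
\]
No further update occurs, so $\|W_k\chi\|\le4\sqrt q$, and (\ref{W}) gives $\|\Delta_k\chi\|\le8q\epsilon$. Thus $\limsup\|\chi-\chi^k\|\le9q\gamma\epsilon=360q^4\bar d/d_0$, which is (iii).
\end{proof}

\begin{remark}
Condition C1 can be certified offline, because (\ref{tol}) gives $d^\star(\theta^*)\ge\bar w/\sup_{\cP}\Gamma$ when that supremum is finite. Alternatively, if $C_q\sqrt{\bar d\bar w}\le\mu\bar w$, the designer may define $d_0$ by equality in C2. The resulting controller is safe for every plant in $\cP$ that satisfies C1, even if $\cP$ also contains unstabilizable plants. The requirement $d_0\le\bar w$ can always be met by enlarging $\bar w$.
\end{remark}

\begin{remark}
In contrast to the conditions of \cite{GB}, C2 allows arbitrarily large uncertainty when the disturbance is small enough. The design is not optimization-free, however. Selecting $\theta_k\in\cM_k$ is in general a nonconvex problem, and it is solved initially and at each update.
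\end{remark}

\section{Worst-Case Examples}

One might expect the necessary condition $d^\star\ge\bar d$ to be sufficient up to a dimensional constant. The following examples show that it is not. They concern regulation, so $\mu=1$. A controller here is any deterministic causal law with a unique closed-loop solution. It may even measure $d$.

\begin{theorem}\label{T2}
Let $\bX,\bU_1,\bU_2>0$ and $0<\bar d\le\bar w$. In each of the following two classes there is a pair of single-input plants, with a common $B$, that satisfies Assumption \ref{A1} and has the properties below:
\begin{enumerate}
\item[(a)] $n=4$, and both plants satisfy the matching condition $A+BK_x=A_r$ for a common Hurwitz $A_r$;
\item[(b)] $n=6$, and both plants are Hurwitz.
\end{enumerate}
Both plants have $d^\star\ge\sqrt{\bar d\bar w}/540$. Yet there is one disturbance bounded by $\bar d$ under which every controller violates a constraint for at least one of them.
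\end{theorem}

\begin{proof}
Use the normalized units. Put $\alpha=\sqrt\epsilon/18$ and $\beta_1=\min\{1,\beta\}$. Both pairs contain the subsystem
\begin{gather*}
\dot x_1=-x_1+x_2+d_1,\qquad \dot x_2=-x_2+x_3/\alpha+d_2,\\
\dot x_3=-x_3+d_3 .
\end{gather*}
Let $\phi=(x_2-2x_1)/5$. In case (a), the plants $\theta_\pm$ are completed by
\[
\dot x_4=x_4\mp\phi+\alpha u/\beta_1+d_4 .
\]
State feedback turns this equation into $\dot x_4=-x_4+d_4$ for either sign, which is the matching condition. In case (b) they are completed by
\begin{align*}
\dot x_4&=-x_4+u/\beta_1+d_4,\\
\dot x_5&=-x_5-2x_4+u/\beta_1\pm\phi+d_5,\\
\dot x_6&=-x_6+x_5/\alpha+d_6,
\end{align*}
and all eigenvalues equal $-1$. Assumption \ref{A1} holds because $2|\phi|\le\|x\|$.

Put $\zeta_\pm=x_4\pm x_1/5$ and $d_\pm=d_4\pm d_1/5$. In case (a),
\begin{equation}
\dot\zeta_\pm=\zeta_\pm+\alpha u/\beta_1+d_\pm . \label{za}
\end{equation}
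In case (b), with $\varsigma=u/\beta_1\pm x_2/5$,
\begin{equation}
\dot\zeta_\pm=-\zeta_\pm+\varsigma+d_\pm,\quad \dot x_5=-x_5+\varsigma-2\zeta_\pm+d_5 . \label{zb}
\end{equation}

\emph{Known sign.} Let $\|d\|\le b:=\alpha/30$. Then $|x_3|\le b$, $|x_2|\le2b/\alpha$, $|x_1|\le3b/\alpha$ and $|d_\pm|\le1.2b$.

In case (a), put $\upsilon=\alpha u/\beta_1$ and use $\dot\upsilon=-4\zeta_\pm-3\upsilon$. The transfer functions from $d_\pm$ to $\zeta_\pm$ and $\upsilon$ are $(s+3)/(s+1)^2$ and $-4/(s+1)^2$. Hence $|\zeta_\pm|\le3.6b$, $|\upsilon|\le4.8b$ and $|\dot\upsilon|\le29b$.

In case (b), use $u=\mp\beta_1x_2/5$, so that $\varsigma=0$. Then $|\zeta_\pm|\le1.2b$, $|x_5|\le3.4b$, $|x_6|\le4.4b/\alpha$ and $|\dot x_2|\le4b/\alpha$.

In both cases $\|x\|\le16b/\alpha<1$, $|u|\le1$ and $|\dot u|\le\beta$. Therefore $d^\star\ge\bar w\alpha/30=\sqrt{\bar d\bar w}/540$.

\emph{Unknown sign.} Let $\rho(t)=\epsilon(e^t-1)/10$, and define $t_1$ by $\rho(t_1)=\epsilon/(16\alpha)$. On $[0,t_1]$ take
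\[
(d_1,d_2,d_3)=\tfrac{\epsilon}{10}(1,2,4\alpha)+(0,0,8\alpha\rho),
\]
with the other components zero. After $t_1$ take $d=0$. Then $\|d\|\le\epsilon$. On $[0,t_1]$ we have $(x_1,x_2,x_3)=(1,2,4\alpha)\rho$ and hence $\phi=0$, whatever the input. The two plants therefore have the same closed-loop state and input up to $t_1$, and
\begin{equation}
\zeta_+(t_1)-\zeta_-(t_1)=\frac{\epsilon}{40\alpha}=8.1\,\alpha . \label{gap}
\end{equation}

Suppose that the controller meets the constraints for both plants, with inputs $u_\pm$. In case (a), (\ref{za}) and the boundedness of $\zeta_\pm$ force
\[
\zeta_\pm(t_1)=-\frac{\alpha}{\beta_1}\int_0^\infty e^{-t}u_\pm(t_1+t)\,dt .
\]
Since $|u_+-u_-|(t_1+t)\le2\min\{1,\beta t\}$, the left side of (\ref{gap}) is at most $2\alpha$, a contradiction.

In case (b), (\ref{zb}) shows that $\kappa_\pm=\zeta_\pm-x_5-2\alpha x_6$ obeys $\dot\kappa_\pm=\kappa_\pm+4\alpha x_6$ after $t_1$. Boundedness and $|x_6|\le1$ force $|\kappa_\pm(t_1)|\le4\alpha$. The left side of (\ref{gap}) equals $\kappa_+(t_1)-\kappa_-(t_1)$ and is thus at most $8\alpha$, again a contradiction.
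\end{proof}

\begin{remark}
Appending decoupled states $\dot x_l=-x_l+d_l$ and unused inputs extends the examples to all larger $n$ and $m$. Fix $n\ge4$ and $m$, let $d_0\le\bar w/540$, and consider all sets $\cP$ of uncertainty at most $\bar w$ whose plants have tolerance at least $d_0$. By Theorems \ref{T1} and \ref{T2}, the largest disturbance bound that can be guaranteed for every such set lies between $d_0^2/(C_q^2\bar w)$ and $540^2d_0^2/\bar w$.
\end{remark}

\section{Conclusion}

For a continuous-time linear plant that starts at rest and whose state is measured exactly, state, amplitude and rate limits can be met without a model once $\min\{d^\star,\bar w\}$ exceeds a dimensional multiple of $\sqrt{\bar d\bar w}$. This includes unstable plants and unknown input matrices. From order four on, no condition of smaller order is sufficient for all uncertainty sets, although particular sets may need less. The uncertainty enters the feasibility condition but not the ultimate tracking bound. The constant $C_q$ produced by the proof grows faster than exponentially with the dimension, so the result describes a scaling law and is not yet a practical tuning rule. The true growth of this constant, efficient model selection and the effect of measurement noise remain open.

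\end{document}
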